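# A SHORT DERIVATION OF THE OPTIMAL ROBUST ESTIMATORS OF LOCATION FOR DEPENDENT GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a simpler proof of Andrews' (1988) solution to the minimax problem for weighted M-estimators of location. The data lie in shrinking neighborhoods of stationary Gaussian processes with known variance and summable strong mixing numbers. The loss is symmetric and convex, and the ψ functions are bounded and Lipschitz in the parameter.

The optimization rests on one observation: when distance is measured by long-run variance, the best bounded ψ function is the one nearest to a multiple of the linear score. For Hellinger neighborhoods, a lightly clipped mean is therefore within ε of optimal. For equivariant estimators on contamination and variational neighborhoods, a single projection gives the optimal ψ function for each bound, its integral equation, and its orthonormal expansion. As in Andrews' work, the solution extends to Kolmogorov neighborhoods when it is monotone. A short proof of the underlying uniform limit theorem is included.

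## I. INTRODUCTION

Consider the location model

$$Y_j=\theta+U_j,\qquad j=1,\dots,n, \tag{1}$$

whose errors are close to a stationary Gaussian process, but need be neither Gaussian nor stationary. The aim is to minimize the maximum asymptotic risk over such departures, in the manner of Huber (1964).

For independent data, Hampel (1968) shows that the best influence function with a given bound is a clipped score. Bickel (1981) and Rieder (1994) develop the corresponding theory for shrinking neighborhoods. For dependent data, Gastwirth and Rubin (1975) study the efficiency of robust location estimators, Portnoy (1977, 1979) finds approximately optimal estimators under moving average dependence, and Künsch (1984) solves Hampel's problem for autoregressions.

The minimax problem for (1) is solved in Andrews (1988), which follows Andrews (1982, 1984). The solution has two branches: his Corollary 1 for Hellinger neighborhoods, and his Theorem 7, with the reductions leading to it, for the other three systems. I know of no other proof. Both branches are proved here from the assumptions of the model.

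To reach his Theorem 7, Andrews truncates the variance at a finite lag and obtains a minimizer by weak* compactness and lower semicontinuity. He then applies Euler–Lagrange conditions, and smooths the result in case it is not Lipschitz. His Hellinger result has a separate proof, with a double series expansion and a lemma on interchanging limits.

The present argument needs none of these steps. The long-run variance is the square of a Hilbert norm, and the score is an eigenfunction of the associated operator. One can therefore complete the square, as in the usual proof of Hampel's lemma (Hampel et al., 1986, Section 2.4). This one identity, eq. (8) below, settles both branches. The minimizer is found for the untruncated variance and is automatically Lipschitz. For another use of projections onto convex sets in independent robust models, see Rieder (2000).

The statistical reduction rests on a uniform limit theorem, whose proof Andrews (1988) omits because of its length. It is proved here with Bernstein's (1927) blocks and Chebyshev's inequality on a single grid. The latter yields a remainder bound of the type used by Huber (1967). Beyond textbook analysis, the proofs use only Mehler's formula, the covariance inequality for bounded mixing variables, and Lindeberg's theorem for independent summands.

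Several elementary devices are retained from Andrews, with their proofs: the quantile construction of least favorable processes, the use of convexity of the loss, the comparisons of weights and of correlations, and the passage to odd functions. The bias terms are those of Bickel (1981).

Section II describes the problem, Section III states the results, and Section IV concludes. The proofs are in the Appendix (Section V).

## II. STATEMENT OF THE PROBLEM

**2.1.** The parameter space $\Theta\subset R$ is open. The known error variance is set to one, by rescaling the data, ψ, and the loss. Write $\Phi_\theta$ for $N(\theta,1)$, $\varphi_\theta$ for its density, and $\Phi=\Phi_0$. Throughout, $Z\sim\Phi$.

Fix a positive definite correlation sequence $\rho^B$ with nonnegative terms. Let $S$ be the set of positive definite correlation sequences $\rho$ with $|\rho_r|\le\rho^B_r$ for all $r$. The stationary Gaussian law with marginal $\Phi_\theta$ and correlations $\rho$ is denoted by $\Phi_{\theta\rho}$.

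**2.2.** Fix $t\ge0$. The univariate neighborhood $N_{in}(\theta)$ consists of the distributions $G$ such that

- $i=H$ (Hellinger): $\int(\sqrt{dG}-\sqrt{d\Phi_\theta})^2\le t^2/n$;
- $i=C$ (contamination): $G=(1-t/\sqrt n)\Phi_\theta+(t/\sqrt n)G'$ for some distribution $G'$;
- $i=V$ (variational): $\sup_A|G(A)-\Phi_\theta(A)|\le t/\sqrt n$;
- $i=K$ (Kolmogorov): $\sup_y|G(y)-\Phi_\theta(y)|\le t/\sqrt n$.

For $t>0$, the proofs apply equally with strict inequalities.

**2.3.** The $n$th neighborhood of $\Phi_{\theta\rho}$, denoted $\mathcal F_{in}(\theta,\rho)$, consists of the laws of $\{Y_j\}$ that satisfy three conditions.

**ASSUMPTION F1:** The strong mixing numbers are bounded by a fixed sequence $\alpha(m)$ with $\sum_m\alpha(m)<\infty$.

**ASSUMPTION F2:** The distribution of each $Y_j$ is in $N_{in}(\theta)$.

**ASSUMPTION F3:** In a fixed metric for weak convergence, each bivariate marginal is within $\zeta_n(\theta)$ of the corresponding marginal of $\Phi_{\theta\rho}$. Here $\zeta_n\to0$ uniformly on compact sets.

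The laws $\Phi_{\theta\rho}$, $\rho\in S$, are themselves assumed to satisfy F1. The radius $\zeta_n$ decreases slowly enough to admit the quantile transforms

$$Y_j=G_j^{-1}(\Phi(U_j)),\qquad \{U_j\}\sim\Phi_{0\rho},\quad G_j\in N_{in}(\theta). \tag{2}$$

**Comment:** Andrews' neighborhoods also contain these processes (see his Section 2.4, Comment (ii), and his proof of Lemma A-1). They satisfy F1 and F2 automatically. A suitable $\zeta_n$ exists because $G^{-1}(\Phi(u))-\theta\to u$ for each $u$, uniformly over $\theta$ and $G\in N_{in}(\theta)$.

**2.4.** A weighted M-estimator $T=\{T_n\}$ is the root of $\sum_{j\le n}d_{nj}\psi(\theta,Y_j)=0$ nearest to a preliminary estimator $\tilde T_n$. It equals $\tilde T_n$ if there is no root. The preliminary estimator is consistent uniformly over the neighborhoods, over $S$, and over compact sets of $\theta$.¹ The function ψ is Borel measurable.

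**ASSUMPTION A1:** $\int\psi(\theta,y)\,d\Phi_\theta=0$ and $\int\psi(\theta,y)(y-\theta)\,d\Phi_\theta=1$ for all $\theta$.

**ASSUMPTION A2:** $\sup_y|\psi(\theta,y)|$ is locally bounded in $\theta$.

**ASSUMPTION A3:** $\psi(\theta,y)$ is locally Lipschitz in $\theta$, uniformly in $y$.

For $i=K$ it is also required that $\psi(\theta,\cdot)$ be right continuous,² and that A2 and A3 hold with the total variation in $y$, written TV, in place of the supremum over $y$.

**ASSUMPTION D:** The weights are uniformly bounded, $\bar d_n=n^{-1}\sum_jd_{nj}\to1$, and the following limits exist:

$$\eta_\pm=\lim \frac1n\sum_{j\le n}\max(\pm d_{nj},0),\qquad \omega_r=\lim\frac1n\sum_{j\le n-r}(d_{nj}-1)(d_{n,j+r}-1),\quad r\ge0.$$

Call this class of estimators $\mathcal M_i$. Its equivariant subclass $\mathcal M_i^e$ is defined by

**ASSUMPTION A4:** $\psi(\theta,y)$ depends only on $y-\theta$.

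**2.5.** The loss $L:R\to[0,\infty)$ is even and convex. The risk is

$$R_i(T,\theta)=\sup_{a>0}\ \limsup_{n\to\infty}\ \sup_{\rho\in S}\ \sup_{F\in\mathcal F_{in}(\theta,\rho)}E_F\min\{L(\sqrt n(T_n-\theta)),a\}. \tag{3}$$

Following Andrews, it is to be minimized over $\mathcal M_H$ for $i=H$, and over $\mathcal M_i^e$ for $i=C,V,K$.

## III. THEORETICAL RESULTS

### A. Reduction of the Risk

For given ψ and weights, define

$$s^2(\theta,\rho)=\sum_{r=-\infty}^{\infty}(1+\omega_{|r|})\,E_{\Phi_{\theta\rho}}\,\psi(\theta,Y_1)\psi(\theta,Y_{1+|r|}).$$

**THEOREM 1:** *Let $T\in\mathcal M_i$ and $m_n=n^{-1/2}\sum_{j\le n}d_{nj}E_F\psi(\theta,Y_j)$. The Lévy distance between $N(0,s^2(\theta,\rho))$ and the law of $\sqrt n(T_n-\theta)-m_n$ under $F$ tends to zero. The convergence is uniform over $F\in\mathcal F_{in}(\theta,\rho)$, $\rho\in S$, and $\theta$ in compact subsets of $\Theta$.*

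Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Phi)$. The normalized Hermite polynomials $e_0,e_1,\dots$ form an orthonormal basis, and $e_1$ is the score $\xi(y)=y$. Mehler's formula states that, for $|x|\le1$, the operator

$$P_xf(y)=Ef\big(xy+\sqrt{1-x^2}\,Z\big)$$

satisfies $P_xe_k=x^ke_k$. Hence, if $\langle f,1\rangle=0$,

$$E_{\Phi_{0\rho}}f(U_1)f(U_{1+r})=\sum_{k\ge1}\langle f,e_k\rangle^2\rho_r^k. \tag{4}$$

For $f=\operatorname{sgn}$ and $\rho=\rho^B$, the right side is at least $(2/\pi)\rho_r^B$. The left side is at most $16\alpha(r)$, by inequality (A.1) of the Appendix. Therefore $v=1+2\sum_{r\ge1}\rho^B_r$ is finite.

Define an operator $Q$ and a quadratic form $J$ by

$$Qe_0=0,\qquad Qe_k=2\sum_{r\ge1}(\rho^B_r)^k\,e_k\quad(k\ge1),\qquad J(f)=\langle f,(I+Q)f\rangle. \tag{5}$$

For centered $f$, eq. (4) shows that $J(f)$ is the long-run variance of $f(U_j)$ under $\rho^B$. The eigenvalues of $Q$ lie in $[0,v-1]$, so $\|f\|^2\le J(f)\le v\|f\|^2$. Thus $\sqrt J$ is an equivalent Hilbert norm on $L^2(\Phi)$.

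Finally, let $\ell(b,s)=EL(b+sZ)\in[0,\infty]$. This function is even and convex in each argument, and so is nondecreasing in $|b|$ and in $|s|$.

**THEOREM 2:** *Let $T\in\mathcal M_i$ and $f(y)=\psi(\theta,\theta+y)$. Put*

$$\beta_H(f)=2t\|f\|,\quad\beta_C(f)=t\sup f,\quad\beta_V(f)=t(\sup f-\operatorname{ess\,inf}f),\quad\beta_K(f)=t\,\mathrm{TV}(f).$$

*Then*

$$R_i(T,\theta)=\ell\Big(b_i,\ \sup_{\rho\in S}s(\theta,\rho)\Big),\qquad b_i=\max_\pm\{\eta_+\beta_i(\pm f)+\eta_-\beta_i(\mp f)\}. \tag{6}$$

*Moreover,*

$$R_i(T,\theta)\ge\ell\Big(\max_\pm\beta_i(\pm f),\ \sqrt{J(f)}\Big), \tag{7}$$

*with equality when all weights equal one.*

It remains to choose $f$. Since $(I+Q)\xi=v\xi$, we have for every real $\mu$

$$J(f-\mu\xi)=J(f)-2\mu v\langle f,\xi\rangle+\mu^2v. \tag{8}$$

Assumption A1 fixes $\langle f,\xi\rangle=1$. *Minimizing the variance is therefore the same as minimizing the distance to $\mu\xi$, and $\mu$ may be chosen freely.*

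### B. Hellinger Neighborhoods

Write $[x]_c=\max\{-c,\min\{x,c\}\}$. Let $\bar T^c$ be the equally weighted Huber estimator with ψ function $\xi_c(y-\theta)$, where $\xi_c=[\xi]_c/\langle[\xi]_c,\xi\rangle$.

**THEOREM 3:** *For each $\theta$ and $T\in\mathcal M_H$, we have $R_H(\bar T^c,\theta)\le R_H(T,\theta)$ for all large $c$. Consequently,*

$$\lim_{c\to\infty}R_H(\bar T^c,\theta)=\inf_{T\in\mathcal M_H}R_H(T,\theta).$$

*Under $\Phi_{\theta\rho}$, the asymptotic variance of $\bar T^c$ tends to that of the sample mean as $c\to\infty$, uniformly over $\rho\in S$.*

**Comment:** This contains Andrews' Corollary 1. It also gives his ε-efficiency statement, since the sample mean is asymptotically efficient when the spectral density is positive and continuous (Grenander and Rosenblatt, 1957, Chapter 7).

### C. Contamination, Variational, and Kolmogorov Neighborhoods

Let

$$\Psi_\gamma=\{f:\ |f|\le\gamma\text{ a.e.},\ \langle f,1\rangle=0,\ \langle f,\xi\rangle=1\},\qquad\gamma_0=1/E|Z|=\sqrt{\pi/2}.$$

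If $|f|\le\gamma$, then $\langle f,\xi\rangle\le\gamma/\gamma_0$, with equality only when $f=\gamma\operatorname{sgn}$ a.e. So $\Psi_\gamma$ is empty for $\gamma<\gamma_0$, and $\Psi_{\gamma_0}$ contains only $\gamma_0\operatorname{sgn}$. The next theorem covers all other cases.

**THEOREM 4:** *For $\gamma>\gamma_0$, $J$ has an a.e. unique minimizer $\psi_\gamma$ on $\Psi_\gamma$. It has a version that is odd and Lipschitz, equals $\gamma$ for all large $y$, and satisfies*

$$\psi_\gamma(y)=[\lambda y-Q\psi_\gamma(y)]_\gamma \tag{9}$$

*for some $\lambda>0$.*

Let $T^\gamma$ be the equally weighted estimator with ψ function $\psi_\gamma(y-\theta)$. Set $t_C=t$, $t_V=t_K=2t$, and

$$r_i(\gamma)=\ell\Big(t_i\gamma,\sqrt{J(\psi_\gamma)}\Big).$$

**COROLLARY 1:** *Let $i=C$, $V$, or $K$. Every $T\in\mathcal M_i^e$ satisfies $R_i(T,\theta)\ge r_i(\gamma)$ for some $\gamma>\gamma_0$. For $i=C,V$ and every $\gamma>\gamma_0$, the estimator $T^\gamma$ belongs to $\mathcal M_i^e$ and has risk $r_i(\gamma)$. This also holds for $i=K$ if $\psi_\gamma$ is monotone.*

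**Comment:** Thus $T^\gamma$ is ε-optimal whenever $\gamma$ minimizes $r_i$ to within ε, and is exactly optimal whenever $\gamma$ minimizes $r_i$. For $i=K$ this is subject to monotonicity, which Andrews also assumes. If $t>0$ and $L$ is not constant, then $r_i(\gamma)\ge L(t_i\gamma)\to\infty$, so only a bounded range of $\gamma$ need be searched.

To express $\psi_\gamma$ as a series, split $(0,\infty)$ into the sets $D$, $D^+$, and $D^-$ on which $|\psi_\gamma|<\gamma$, $\psi_\gamma=\gamma$, and $\psi_\gamma=-\gamma$. Put $w=\gamma(1_{D^+}-1_{D^-})$. Let $p_1,p_2,\dots$ be the orthonormal polynomials of $L^2(D,\Phi)$, set to zero off $D$. Let $Q$ act on functions on $(0,\infty)$ through their odd extensions. Define vectors $\mathbf y,\mathbf g$ and a matrix $\Upsilon$ by

$$\mathbf y_k=\int_D\xi\,p_k\,d\Phi,\qquad\mathbf g_k=-\int_D(Qw)\,p_k\,d\Phi,\qquad2\Upsilon_{kl}=\int_Dp_k\,Qp_l\,d\Phi.$$

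**COROLLARY 2:** *For $\gamma>\gamma_0$, the matrix $I+2\Upsilon$ has a bounded inverse on square summable sequences. On $D$ we have $\psi_\gamma=\sum_k\mathbf c_kp_k$ in mean square, where*

$$\mathbf c=(I+2\Upsilon)^{-1}(\lambda\mathbf y+\mathbf g),\qquad\lambda=\frac{\frac12-\int_0^\infty w\,\xi\,d\Phi-\mathbf y'(I+2\Upsilon)^{-1}\mathbf g}{\mathbf y'(I+2\Upsilon)^{-1}\mathbf y}. \tag{10}$$

**Comments:** (i) Theorem 4 and Corollary 2 use only that the numbers $\rho_r^B$, $r\ge1$, are summable and lie in $[0,1)$. They therefore remain true when the sum in (5) stops at lag $M$. In that form they give Andrews' Lemmas 3 and 4 and his Theorem 7. His multiplier is $-2\lambda$, and his generalized inverse is a true inverse.³

(ii) The truncated form $J_M$ satisfies $J_M\le J\le(1+2\sum_{r>M}\rho_r^B)J_M$, by comparison of eigenvalues. So the variance of his truncated solution tends to $J(\psi_\gamma)$ as $M\to\infty$.

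(iii) For independent data, $Q=0$ and (9) is Huber's function.

## IV. CONCLUSION

In this model, dependence changes only the norm in which the score must be approximated by a bounded function. For Hellinger neighborhoods the bound carries no cost, so it is sent to infinity. For contamination and variational neighborhoods the bound determines the bias, and the best equivariant ψ function for each bound is a projection. The Kolmogorov result retains Andrews' monotonicity condition. His finding that the optimal functions are very close to Huber's is numerical and has not been reexamined here.

## V. APPENDIX

The letter $\kappa$ denotes constants that do not depend on $n$ or on the law in the neighborhood.

The covariance inequality of Ibragimov (1962) states the following. If $X$ and $X'$ are bounded complex functions of $\{Y_j\}_{j\le k}$ and $\{Y_j\}_{j\ge k+m}$, respectively, then

$$|EXX'-EX\,EX'|\le16\,\alpha(m)\sup|X|\sup|X'|. \tag{A.1}$$

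Summing over pairs gives, for any finite index set $A$,

$$\operatorname{Var}\sum_{j\in A}u_j(Y_j)\le\kappa\,|A|\,\sup_{j,y}|u_j(y)|^2. \tag{A.2}$$

Also, for $G\in N_{in}(\theta)$,

$$\Big|\int u\,d(G-\Phi_\theta)\Big|\le\frac{2t}{\sqrt n}\times\begin{cases}\sup|u|,&i=H,C,V,\\ \mathrm{TV}(u),&i=K,\ u\text{ right continuous.}\end{cases} \tag{A.3}$$

The first line holds because $\int|dG-d\Phi_\theta|\le2t/\sqrt n$, by Cauchy–Schwarz when $i=H$. The second follows from Fubini's theorem, which gives

$$\int u\,d(G-\Phi_\theta)=\int[\Phi_\theta(y)-G(y-)]\,du(y). \tag{A.4}$$

**PROOF OF THEOREM 1:** Take any $\theta_n$ in a compact subset of $\Theta$, any $\rho^{(n)}\in S$, and any $F_n\in\mathcal F_{in}(\theta_n,\rho^{(n)})$. By passing to subsequences, it suffices to treat the case in which $\theta_n\to\theta$ and $\rho^{(n)}_r\to\rho_r$ for each $r$. Expectations are under $F_n$. Put

$$X_j=\psi(\theta_n,Y_j)-E\psi(\theta_n,Y_j),\qquad W_n=n^{-1/2}\sum_{j\le n}d_{nj}X_j.$$

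*Step 1: the variance of $W_n$.* Let $u=\psi(\theta,\cdot)$. Let $c_r=\operatorname{Cov}(u(Y),u(Y'))$, where $(Y,Y')$ is Gaussian with marginals $\Phi_\theta$ and correlation $\rho_r$. We claim that $EX_jX_{j+r}\to c_r$ uniformly in $j$, for each $r\ge0$.

By A3 we may replace $\psi(\theta_n,\cdot)$ by $u$. Choose a smooth, compactly supported $g$ with $\sup|g|\le\sup|u|$ and $\int|u-g|\,d\Phi_\theta<\varepsilon$. By (A.3), $\sup_jE|u-g|(Y_j)\le\varepsilon+o(1)$. Replacing $u$ by $g$ therefore changes both covariances by at most $\kappa\varepsilon+o(1)$. For $g$, the convergence follows from F3. This proves the claim.

Now $n^{-1}\sum_jd_{nj}d_{n,j+r}\to1+\omega_r$, and (A.1) gives a summable bound on the covariances. Hence

$$\operatorname{Var}W_n\to s^2:=\sum_{r=-\infty}^\infty(1+\omega_{|r|})c_{|r|}.$$

The claim applies also to the laws $\Phi_{\theta_n\rho^{(n)}}$, so $s^2(\theta_n,\rho^{(n)})\to s^2$ as well.

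*Step 2: normality of $W_n$.* We may take $\alpha$ nonincreasing, and then $m\alpha(m)\to0$. Put $p=\lceil\varepsilon_n\sqrt n\rceil$ and $q=\lceil\varepsilon_n^2\sqrt n\rceil$, where $\varepsilon_n\to0$ so slowly that $q\to\infty$ and $\varepsilon_n^{-3}q\alpha(q)\to0$. Then

$$p/\sqrt n\to0,\qquad q/p\to0,\qquad(n/p)\alpha(q)\to0.$$

Cut $\{1,\dots,n\}$ into alternating blocks of lengths $p$ and $q$, the last possibly incomplete. The short blocks contain $o(n)$ indices, so by (A.2) their contribution to $W_n$ vanishes in mean square.

By (A.1), replacing the contributions of the long blocks by independent copies changes the characteristic function of their sum by at most $16(n/p)\alpha(q)$. It changes the variance by at most $\kappa\sum_{m>q}\alpha(m)$. Both quantities tend to zero. Each contribution is bounded by $\kappa p/\sqrt n\to0$, so Lindeberg's theorem gives $W_n\Rightarrow N(0,s^2)$. If $s=0$, this already follows from Step 1.

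*Step 3: linearization.* Let $\Gamma(h)=n^{-1}\sum_jd_{nj}\psi(\theta_n+h,Y_j)$ for small $|h|$. Taylor's formula gives

$$\int\big|\varphi_{\theta_n}(y)-\{1-h(y-\theta_n-h)\}\varphi_{\theta_n+h}(y)\big|\,dy\le\kappa h^2.$$

So A1 and A2, used at $\theta_n+h$, yield $\int\psi(\theta_n+h,y)\,d\Phi_{\theta_n}=-h+O(h^2)$. By A3, the increment $\psi(\theta_n+h,\cdot)-\psi(\theta_n,\cdot)$ has size $O(|h|)$. Applying (A.3) and (A.2) to it, we obtain

$$|E[\Gamma(h)-\Gamma(0)]+h|\le\kappa|h|\big(|h|+n^{-1/2}+|\bar d_n-1|\big),\qquad\operatorname{Var}[\Gamma(h)-\Gamma(0)]\le\kappa h^2/n.$$

Fix $\varepsilon\in(0,\frac12)$. Choose $\delta>0$ so that the first bound is at most $\varepsilon|h|/2$ for $|h|\le\delta$ and large $n$. For each such $h$, Chebyshev's inequality gives

$$P\big(|\Gamma(h)-\Gamma(0)+h|>\varepsilon|h|\big)\le\kappa/(\varepsilon^2n).$$

Sum this over the $O(n^{2/3})$ multiples of $n^{-2/3}$ in $[-\delta,\delta]$, and use the Lipschitz property of $\Gamma$ between them. With probability tending to one,

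$$|\Gamma(h)-\Gamma(0)+h|\le\varepsilon|h|+\kappa n^{-2/3}\qquad\text{for all }|h|\le\delta. \tag{A.5}$$

By (A.2) and (A.3), $\Gamma(0)=O_p(n^{-1/2})$. So, with probability tending to one, $\Gamma$ changes sign on $[-\delta/2,\delta/2]$ and $|\tilde T_n-\theta_n|<\delta/4$. The root nearest $\tilde T_n$ then satisfies $|T_n-\theta_n|\le\delta$. Putting $h=T_n-\theta_n$ in (A.5) and rearranging gives

$$|T_n-\theta_n-\Gamma(0)|\le2\varepsilon|\Gamma(0)|+2\kappa n^{-2/3}.$$

Since ε is arbitrary, $\sqrt n(T_n-\theta_n)=\sqrt n\,\Gamma(0)+o_p(1)=m_n+W_n+o_p(1)$. □

**PROOF OF THEOREM 2:** Translate so that $\theta=0$. We first check that

$$\sqrt n\sup_{G\in N_{in}(0)}\int f\,dG\to\beta_i(f). \tag{A.6}$$

The same argument applies to $-f$. The cases $t=0$ and $i=C$ are immediate. In the other cases, let $0<t'<t$. Each distribution exhibited below lies in $N_{in}(0)$ for large $n$, and we let $t'\uparrow t$ at the end.

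- For $H$, write $dG-d\Phi=2\sqrt{d\Phi}(\sqrt{dG}-\sqrt{d\Phi})+(\sqrt{dG}-\sqrt{d\Phi})^2$. Cauchy–Schwarz gives $\int f\,dG\le2t\|f\|/\sqrt n+O(1/n)$. The choice $dG=\{1+2t'f/(\|f\|\sqrt n)\}\,d\Phi$ matches this bound.
- For $V$, the positive and negative parts of $G-\Phi$ have equal mass, at most $t/\sqrt n$, and the negative part is dominated by $\Phi$. This gives the upper bound. To approach it, remove mass $t'/\sqrt n$ proportionally from $\{f<\operatorname{ess\,inf}f+\varepsilon\}$ and put it at a point where $f>\sup f-\varepsilon$.
- For $K$, the upper bound follows from (A.4). To approach it, take the distribution function $G=\Phi-t'g/\sqrt n$, with $g$ smooth and compactly supported and $|g|\le1$. The supremum of $\int g\,df$ over such $g$ is $\mathrm{TV}(f)$.

By (A.6), $\limsup|m_n|\le b_i$ along every sequence of neighborhood laws. Theorem 1 and the monotonicity of $\ell$ give "$\le$" in (6).

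Conversely, choose $G_n^\pm\in N_{in}(0)$ with $\sqrt n\int(\pm f)\,dG_n^\pm\to\beta_i(\pm f)$. Choose $\rho^{(n)}\in S$ with $s(0,\rho^{(n)})\to\sup_Ss(0,\rho)$. In (2), use these correlations, and take $G_j=G_n^+$ where $d_{nj}\ge0$ and $G_j=G_n^-$ elsewhere. Either this assignment or its reverse gives $|m_n|\to b_i$. Theorem 1, followed by monotone convergence as $a\to\infty$, gives "$\ge$" in (6).

For unit weights, $\eta_+=1$, $\eta_-=0$, and $\omega_r=0$. By (4), $s^2(0,\rho)$ is then largest at $\rho^B$, where it equals $J(f)$. So (7) is an equality. For general weights, $\eta_+\ge1$, $\beta_i(\pm f)\ge0$, and

$$s^2(0,\rho^B)-J(f)=\lim_n\operatorname{Var}_{\Phi_{0\rho^B}}\Big(n^{-1/2}\sum_{j\le n}(d_{nj}-1)f(U_j)\Big)\ge0.$$

This proves (7). □

**PROOF OF THEOREM 3:** If $\langle f,\xi\rangle=1$, then by (8) with $\mu=1$,

$$J(f)=v+J(f-\xi),\qquad\text{and likewise}\qquad\|f\|^2=1+\|f-\xi\|^2.$$

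The function $f$ belonging to $T$ is bounded, so $f\ne\xi$. On the other hand, $\xi_c\to\xi$ in $L^2(\Phi)$. Hence $\|\xi_c\|<\|f\|$ and $J(\xi_c)<J(f)$ for large $c$, and (7) gives the first assertion. The second follows because $\bar T^c\in\mathcal M_H$.

By (4), the asymptotic variance of $\bar T^c$ under $\Phi_{\theta\rho}$ differs from that of the mean, $1+2\sum_{r\ge1}\rho_r$, by at most $J(\xi_c-\xi)$. This tends to zero. □

**PROOF OF THEOREM 4:** The set $\mathcal B=\{f:|f|\le\gamma\text{ a.e.}\}$ is closed and convex in $L^2(\Phi)$. Let $f_\mu$ be its unique point nearest to $\mu\xi$ in the norm $\sqrt J$. The reflection $f(y)\mapsto-f(-y)$ preserves $\mathcal B$, $J$, and $\xi$. So $f_\mu$ is odd, and $\langle f_\mu,1\rangle=0$.

Projection onto a closed convex set is continuous. Thus $\langle f_\mu,\xi\rangle$ is continuous in $\mu$, and it is zero at $\mu=0$. Compare $f_\mu$ with $\gamma\operatorname{sgn}\in\mathcal B$ in (8), using $J(\gamma\operatorname{sgn})\le v\gamma^2$. For $\mu>0$ this gives

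$$\langle f_\mu,\xi\rangle\ge\frac\gamma{\gamma_0}-\frac{\gamma^2}{2\mu},$$

which exceeds one for large $\mu$. So $\langle f_\mu,\xi\rangle=1$ for some $\mu>0$, and then $f_\mu\in\Psi_\gamma$. By (8), $J(f)$ and $J(f-\mu\xi)$ differ by a constant on $\Psi_\gamma\subset\mathcal B$. Hence $\psi_\gamma=f_\mu$ is the unique minimizer.

The nearest point satisfies $\langle(I+Q)(\mu\xi-\psi_\gamma),f-\psi_\gamma\rangle\le0$ for all $f\in\mathcal B$. With $\lambda=\mu v$ and $g=\lambda\xi-Q\psi_\gamma$, this reads

$$\langle g-\psi_\gamma,\ f-\psi_\gamma\rangle\le0\qquad\text{for all }f\in\mathcal B.$$

That is, $\psi_\gamma$ is the ordinary $L^2(\Phi)$ projection of $g$ onto $\mathcal B$, which is $[g]_\gamma$. This is (9).

It remains to show regularity. Write $P^{(r)}=P_{\rho^B_r}$, so that $Q\psi_\gamma=2\sum_{r\ge1}P^{(r)}\psi_\gamma$. Each term vanishes at zero, because $\psi_\gamma$ is odd. Differentiating the Gaussian kernel gives

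$$|(P^{(r)}\psi_\gamma)'|\le\gamma\tau_r,\qquad|(P^{(r)}\psi_\gamma)''|\le2\gamma\tau_r^2,\qquad\tau_r=\rho_r^B\big/\sqrt{1-(\rho_r^B)^2}.$$

The $\tau_r$ are summable, since the $\rho^B_r$ are summable and, by positive definiteness, less than one. So $g$ has bounded, continuous first and second derivatives, and $[g]_\gamma$ is Lipschitz. Also, by dominated convergence,

$$|Q\psi_\gamma(y)|\le2\gamma\sum_{r\ge1}\min\{1,\tau_r|y|\}=o(|y|)\qquad\text{as }|y|\to\infty.$$

Since $\lambda>0$, we have $g(y)>\gamma$ for all large $y$. □

**PROOF OF COROLLARY 1:** Let $T$ have ψ function $f(y-\theta)$. By A3, $f$ is continuous. Put $\gamma=(\sup f-\inf f)/2$. Then $\max_\pm\beta_i(\pm f)\ge t_i\gamma$.

The odd part $f^o(y)=\{f(y)-f(-y)\}/2$ is a continuous member of $\Psi_\gamma$, which forces $\gamma>\gamma_0$. Taking the odd part deletes the even Hermite coefficients, so $J(f)\ge J(f^o)\ge J(\psi_\gamma)$. Now (7) gives $R_i(T,\theta)\ge r_i(\gamma)$.

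For any $\gamma>\gamma_0$, Theorem 4 shows that $\psi_\gamma(y-\theta)$ satisfies A1–A4 and has range $[-\gamma,\gamma]$. The equality case of (7) gives $R_i(T^\gamma,\theta)=r_i(\gamma)$ for $i=C,V$.

If $\psi_\gamma$ is monotone, then $\mathrm{TV}(\psi_\gamma)=2\gamma$. Moreover, $\psi_\gamma'=g'1_{(-b,b)}$ a.e. for some finite $b$, with $g$ as in the preceding proof. This derivative has bounded variation, so

$$\mathrm{TV}\big(\psi_\gamma(\cdot+h)-\psi_\gamma\big)=\int|\psi_\gamma'(y+h)-\psi_\gamma'(y)|\,dy\le\kappa|h|.$$

Hence $T^\gamma\in\mathcal M_K^e$, and its risk is $r_K(\gamma)$. □

**PROOF OF COROLLARY 2:** By Theorem 4, $D$ is open, bounded, and nonempty. So the $p_k$ form a basis of $L^2(D,\Phi)$, and $\mathbf y\ne0$. On $(0,\infty)$ we have $\psi_\gamma=\psi_\gamma1_D+w$. On $D$, eq. (9) therefore becomes

$$\psi_\gamma+Q(\psi_\gamma1_D)=\lambda\xi-Qw.$$

Taking coefficients gives $(I+2\Upsilon)\mathbf c=\lambda\mathbf y+\mathbf g$. The matrix $2\Upsilon$ represents a compression of the bounded nonnegative operator $Q$, so $I+2\Upsilon$ has a bounded, positive definite inverse. Finally, $\langle\psi_\gamma,\xi\rangle=1$ says that $\mathbf y'\mathbf c+\int_0^\infty w\xi\,d\Phi=\frac12$. Solving for $\lambda$ gives (10). □

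## NOTES

1. The sample median is such an estimator. To see this, apply (A.2) and (A.3) to the indicators of $[\theta\pm\varepsilon,\infty)$.

2. Andrews states the right continuous representation almost everywhere, and writes essential suprema in the bias terms. Since the neighborhoods contain distributions with atoms, the pointwise forms used here are the appropriate ones for discontinuous ψ. Under A4, ψ is continuous and there is no difference.

3. The formula for $\mathbf c$ in (10) is the one reached in Andrews' proof of his Theorem 7. His formula for the multiplier has $\gamma[\Phi(D^+)-\Phi(D^-)]$ where the constraint in A1 requires $2\int_0^\infty w\xi\,d\Phi$. Equation (10) makes this correction.
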